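\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\IP}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Convergence of Stochastic Approximation: A Necessary and Sufficient
Lyapunov Condition and a Sharp Stability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stochastic approximation (SA) with a globally Lipschitz mean field
and martingale difference noise whose conditional variance grows at most
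quadratically.
Vidyasagar \cite{MV} proved almost sure boundedness and convergence given a
Lyapunov function with quadratic growth and a bounded Hessian, and constructed
one for a class of exponentially stable ODEs.
We replace the growth and Hessian hypotheses by the single one-sided inequality
$(1+|\theta|^2)\nabla^2V\preceq M(1+V)I$.
We prove that the existence of a radially unbounded strict Lyapunov function
with this property is \emph{necessary and sufficient} for convergence under all
such noise and all adapted Robbins--Monro step sizes.
Boundedness is characterized in a similar way.
We then determine how far exponential stability can be weakened.
Suppose the ODE is globally asymptotically stable, has Lipschitz constant $L$
and bounded relative overshoot, and halves a state of large norm $r$ within time
$(\lambda/L)\log\log r$.
Then SA converges for all Robbins--Monro step sizes if $\lambda\le1$, and for
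the step sizes $(t+2)^{-a}$ if $\lambda<a/(1-a)$.
Counterexamples show that both are the best dimension-free constants.
\end{abstract}

\section{Introduction}\label{sec:Intro}

Stochastic approximation (SA), which goes back to Robbins and Monro \cite{RM},
looks for a zero of a map $f:\R^d\to\R^d$ by means of the recursion
\begin{equation}\label{eq:SA}
\theta_{t+1}=\theta_t+\al_t\,(f(\theta_t)+\xi_{t+1}),\qquad t\ge0 .
\end{equation}
Here $\al_t\in(0,1)$ is the step size and $\xi_{t+1}$ is the measurement error.
We place the desired zero at the origin.
If the origin is globally asymptotically stable for the ODE
$\dot\theta=f(\theta)$, then under the usual assumptions on the noise and the
step sizes, the iterates converge to it whenever they stay bounded; see for
example \cite{Benaim}.
The difficult part is to show that they do stay bounded.

There are two established ways of doing this.
Borkar and Meyn \cite{BM} require stability of the scaling limit of $f$ at
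infinity.
Gladyshev \cite{Glad} and Robbins and Siegmund \cite{RS} use supermartingales.
Vidyasagar \cite{MV} joined the second approach to converse Lyapunov theory.
He showed that it suffices to have a Lyapunov function that is comparable to
$|\theta|^2$ and has a bounded Hessian.
He also showed that such a function exists if the ODE is globally exponentially
stable and the second derivatives of $f$ decay like $1/|\theta|$.

Later work has mostly enlarged the class of noise.
Biased errors with growing variance are treated in \cite{KV}, errors without a
second moment in \cite{KRV,NNNM}, and Markovian noise in \cite{BCDKM,LCZ}.
To obtain boundedness, these papers assume a Lyapunov function of quadratic
growth, a contraction or nonexpansiveness property, or the Borkar--Meyn
condition.
Nguyen and Maguluri \cite{NM} allow nonsmooth Lyapunov functions, which they
regularize by Moreau envelopes.
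Together with the classical converse theorem, their result already removes the
condition on the second derivatives of $f$ in the exponentially stable case.
They also study subexponential stability, but there the iterates are assumed to
be bounded, or are kept so by projection.
All of these conditions on $f$ are sufficient conditions.

We keep the noise model of \cite{MV} and ask exactly what is required of $f$.
Theorems \ref{thm:bdd} and \ref{thm:conv} characterize the globally Lipschitz
maps for which SA is bounded, respectively convergent, for all noise in this
model and all adapted Robbins--Monro step sizes.
In each case the criterion is the existence of a Lyapunov function with a
one-sided bound on its second derivatives.
Theorem \ref{thm:test} gives a criterion that involves no Lyapunov function.
It replaces exponential stability by an integral test, which allows the halving
time of the ODE to grow like $\log\log|\theta|$.
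Theorem \ref{thm:sharp} shows that this growth rate is the true threshold and
identifies the constant in front of it.
To our knowledge, neither the necessity statements nor the threshold have
appeared before.

Section \ref{sec:Main} lists the assumptions, recalls the earlier theorems, and
states and discusses the new ones.
Section \ref{sec:Proofs} contains the proofs, Section \ref{sec:Exam} some
examples, and Section \ref{sec:Conc} the questions that remain open.

\section{Statements of Main Results}\label{sec:Main}

\subsection{List of Assumptions}

We write $|\cdot|$ for the Euclidean norm, and $s(u,\theta)$ for the solution at
time $u$ of $\dot\theta=f(\theta)$ started at $\theta$.
For a $\CC^1$ function $V$, let $\dot V:=\IP{\nabla V}{f}$.
Put
\[
w(\theta):=(1+|\theta|^2)^{1/2},\qquad w_t:=w(\theta_t),\qquad
u_t:=\sum_{j<t}\al_j .
\]
The function $w$ is $1$-Lipschitz and $w\ge1$.
The processes $\theta_t,\al_t,\xi_t$ are adapted to a filtration $\{\F_t\}$.
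In particular the step sizes may be random, as is common in the martingale
approach \cite{KV}.
Each theorem uses some of the following assumptions.
\begin{enumerate}
\item[(F1)] $f(0)=0$, and $f$ is globally Lipschitz with constant $L>0$.
\item[(F2)] The origin is a globally asymptotically stable equilibrium of
$\dot\theta=f(\theta)$.
\item[(F3)] There are constants $\mu\ge1$, $\rho\in(0,1)$, $r_0>1$ and a
nondecreasing function $T:[r_0,\infty)\to\R_+$ such that, for $|\theta|\ge r_0$,
\[
\sup_{u\ge0}|s(u,\theta)|\le\mu|\theta|,\qquad
\min_{0\le u\le T(|\theta|)}|s(u,\theta)|\le\rho|\theta| .
\]
\item[(N1)] $E(\xi_{t+1}\mid\F_t)=0$ for all $t$.
\item[(N2)] $E(|\xi_{t+1}|^2\mid\F_t)\le\sigma^2(1+|\theta_t|^2)$ for all $t$,
where $\sigma$ is a constant.
\item[(S1)] $\sum_t\al_t^2<\infty$ almost surely.
\item[(S2)] $\sum_t\al_t=\infty$ almost surely.
\end{enumerate}
A \textbf{run} is a solution of \eqref{eq:SA}, on any filtered probability
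space, that satisfies (N1), (N2) and (S1).
We call $\sigma$ its noise level.
A \textbf{Robbins--Monro run} is a run that also satisfies (S2).

\subsection{Restatement of the Theorems of Vidyasagar and Borkar--Meyn}

The next two results are quoted for comparison and are not used in the proofs.

\begin{theorem}[\cite{MV}]\label{thm:MV}
Assume (F1), and let the step sizes be deterministic.
Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] There is a $\CC^2$ function $V$ with bounded Hessian such that
$c_1|\theta|^2\le V(\theta)\le c_2|\theta|^2$ for some $c_1,c_2>0$, and
$\dot V(\theta)<0$ for $\theta\ne0$.
\item[(ii)] The origin is globally exponentially stable, $f$ is $\CC^2$, and
$\sup_\theta|\theta|\,\|\nabla^2f_i(\theta)\|<\infty$ for each $i$.
\end{enumerate}
Then every run is bounded almost surely, and every Robbins--Monro run converges
to $0$ almost surely.
For boundedness, $\dot V\le0$ is enough in (i).
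\end{theorem}

\begin{theorem}[\cite{BM}]\label{thm:BM}
Assume (F1) and (F2), and let the step sizes be deterministic.
Suppose that $f_\infty(\theta):=\lim_{r\to\infty}f(r\theta)/r$ exists, and that
the origin is globally asymptotically stable for $\dot\theta=f_\infty(\theta)$.
Then every Robbins--Monro run converges to $0$ almost surely.
\end{theorem}

\subsection{Preliminaries}

We use the classical converse Lyapunov theorem in the following form.

\begin{theorem}[\cite{Kurz}; see also \cite{LSW}]\label{thm:Kurz}
Under (F1) and (F2) there is a radially unbounded $\CC^\infty$ function $V_0$
with $V_0(0)=0$, and with $V_0(\theta)>0>\dot V_0(\theta)$ for $\theta\ne0$.
\end{theorem}

We also use two elementary facts.
A bounded midpoint concave function on an open ball is concave, and a
nondecreasing map of $[0,1]$ into itself has a fixed point.

The criterion for boundedness involves functions that need not be
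differentiable.

\begin{definition}\label{def:adm}
A function $W:\R^d\to\R_+$ is \textbf{$M$-admissible} if
$W(s(u,\theta))\le W(\theta)$ for all $u\ge0$ and all $\theta$, and if, for all
$\theta$ and all $|v|\le1/4$,
\[
|W(\theta+v)-W(\theta)|\le\frac{M|v|}{w(\theta)},\qquad
W(\theta+v)+W(\theta-v)-2W(\theta)\le\frac{M|v|^2}{w(\theta)^2}.
\]
\end{definition}

\subsection{Theorem Statements}

The first theorem concerns boundedness and does not assume that the zero of $f$
is unique.

\begin{theorem}\label{thm:bdd}
Under (F1), the following are equivalent.
\begin{enumerate}
\item[(a)] Every run is bounded almost surely.
\item[(b)] For some $\sigma>0$ and some $\theta_0\in\R^d$, every Robbins--Monro
run from $\theta_0$ with noise level $\sigma$ is bounded almost surely.
\item[(c)] For some $M$, there is a radially unbounded $M$-admissible function.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:conv}
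Under (F1), the following are equivalent.
\begin{enumerate}
\item[(a)] Every Robbins--Monro run converges to $0$ almost surely.
\item[(b)] For some $\sigma>0$ and some $\theta_0\in\R^d$, every Robbins--Monro
run from $\theta_0$ with noise level $\sigma$ converges to $0$ almost surely.
\item[(c)] There are a radially unbounded $\CC^2$ function $V$ and a constant
$M>0$ such that $V(0)=0$, $V(\theta)>0>\dot V(\theta)$ for $\theta\ne0$, and
\begin{equation}\label{eq:H}
\nabla^2V(\theta)\preceq M\,\frac{1+V(\theta)}{1+|\theta|^2}\,I
\qquad\text{for all }\theta\in\R^d .
\end{equation}
\end{enumerate}
When these hold, $V$ can be chosen $\CC^\infty$, and every run is bounded almost
surely.
\end{theorem}

In the next theorem, the hypotheses on $f$ refer only to its Lipschitz constant
and to the solutions of the ODE.

\begin{theorem}\label{thm:test}
Assume (F1) and (F3), and suppose that for some $q\ge0$
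\begin{equation}\label{eq:test}
\int_{r_0}^\infty(\log r)^q\,e^{-LT(r)}\,\frac{dr}{r}=\infty .
\end{equation}
Consider a run for which
\begin{equation}\label{eq:weight}
\sum_t\al_t^2(1+u_t)^q<\infty\quad\text{almost surely}.
\end{equation}
(For $q=0$ this is just (S1).)
\begin{enumerate}
\item The sequence $\{\theta_t\}$ is bounded almost surely.
\item If (F2) and (S2) hold as well, then $\theta_t\to0$ almost surely.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:loglog}
Assume (F1), (F2) and (F3), with $T(r)\le(\lambda/L)\log\log r+O(1)$ as
$r\to\infty$.
\begin{enumerate}
\item If $\lambda\le1$, then every Robbins--Monro run converges to $0$ almost
surely, and the ODE has a $\CC^\infty$ Lyapunov function as in
Theorem \ref{thm:conv}(c).
\item Let $\al_t=(t+2)^{-a}$ with $1/2<a\le1$.
If $\lambda<a/(1-a)$, which is no restriction when $a=1$, then every run with
these step sizes converges to $0$ almost surely.
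\end{enumerate}
\end{corollary}

\begin{theorem}\label{thm:sharp}
Let $d\ge3$, $1/2<a<1$, and
\[
\lambda>\frac{d-1}{d-2}\cdot\frac{a}{1-a}.
\]
Then there is a map $f:\R^d\to\R^d$ that satisfies (F1), (F2) and (F3), with
$\mu=10$, $\rho=1/2$ and $T(r)=(\lambda/L)\log\log r$, and that has the
following property.
For every $\sigma>0$ and every $\theta_0$, some run from $\theta_0$ with noise
level $\sigma$ and step sizes $\al_t=(t+2)^{-a}$ satisfies
$P(|\theta_t|\to\infty)>0$.
\end{theorem}

\subsection{Discussion of the Theorems}

\subsubsection{Theorems \ref{thm:bdd} and \ref{thm:conv}}

A function as in Theorem \ref{thm:MV}(i) satisfies \eqref{eq:H}.
Example \ref{ex:over} gives a system that satisfies Theorem \ref{thm:conv}(c)
and has no Lyapunov function comparable to any power of $|\theta|$.
The equivalence of (a) and (b) shows that lowering the noise level or choosing a
good initial guess does not enlarge the class of permissible maps $f$.

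The sufficiency of (c) is a variant of the classical supermartingale arguments
of \cite{Glad,RS,NH}.
The main contribution is necessity.
Its proof constructs a run whose step sizes are adapted, and we do not claim
necessity when only deterministic step sizes are allowed.

The Lyapunov function is assembled from value functions of a gambling problem.
Obtaining a function with concavity properties as a supremum over finite
martingales is an idea of Dubins and Savage \cite{DS} and Burkholder
\cite{Burk}.
There is also a deterministic precedent on compact spaces, where Lipschitz
Lyapunov functions are built from pseudo-orbits that pay for the total length of
their jumps \cite{FP,ABC,BF}.
Here the jumps are symmetric and their cost is quadratic, which produces the
one-sided bound on second differences.

\subsubsection{Theorems \ref{thm:test} and \ref{thm:sharp}}

Global exponential stability gives (F3) with constant $T$.
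So does the hypothesis of Theorem \ref{thm:BM}.
Indeed, convergence of the rescaled flows gives $T$ and $r_0$ with
$|s(T,\theta)|\le|\theta|/2$ for $|\theta|\ge r_0$, and one can then take
$\mu=e^{2LT}$.
Thus Theorems \ref{thm:MV}(ii) and \ref{thm:BM} are both contained in the case
of Theorem \ref{thm:test} where $q=0$ and $T$ is constant.

The proof of Theorem \ref{thm:test} compares the interpolated iterates with
solutions of the ODE, as in \cite{Benaim,BM}.
On a time interval of length $T$ we use the solution that agrees with the
iterates at the midpoint, so that errors are amplified by only $e^{LT/2}$.
The errors are square summable, which accounts for the factor $e^{-LT}$ in
\eqref{eq:test}.

By Theorem \ref{thm:sharp}, the order $\log\log r$ is optimal in every dimension
$d\ge3$.
Letting $d\to\infty$ shows that $a/(1-a)$ cannot be replaced in
Corollary \ref{cor:loglog} by any larger constant independent of $d$.
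Letting also $a\downarrow1/2$ shows the same for the constant $1$.
In particular, (F1) and (F2) alone do not imply boundedness, even for standard
deterministic step sizes.

\section{Proofs of the Theorems}\label{sec:Proofs}

\subsection{Auxiliary Results}

Assumption (F1) is in force throughout.
It gives $|s(h,y)|\le e^{Lh}|y|$ for $h\ge0$, and
\begin{equation}\label{eq:euler}
|s(h,y)-y-hf(y)|\le L^2e^Lh^2|y|,\qquad0\le h\le1 .
\end{equation}
For a run, define the relative increment
$\Delta_t:=|\theta_{t+1}-\theta_t|/w_t$.

\begin{lemma}\label{lem:basic}
For every run, the following hold almost surely.
\begin{enumerate}
\item $\sum_t\Delta_t^2<\infty$.
\item The series $\sum_t\al_t\IP{p_t}{\xi_{t+1}}$ converges, for any given
adapted sequence $p_t$ such that $w_t|p_t|$ is bounded by a constant.
\item For all large $t$, every $\CC^2$ function $\Phi$ with
$\nabla^2\Phi\preceq Mw^{-2}I$, $M\ge0$, satisfies
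\[
\Phi(\theta_{t+1})\le\Phi(\theta_t)+\al_t\dot\Phi(\theta_t)
+\al_t\IP{\nabla\Phi(\theta_t)}{\xi_{t+1}}+2M\Delta_t^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $E(\Delta_t^2\mid\F_t)\le(L^2+\sigma^2)\al_t^2$.
Multiply the $t$-th term of each series by the indicator of the
$\F_t$-measurable event $\{\sum_{j\le t}\al_j^2\le N\}$.
Then the first series has finite mean, and the second is an $L^2$-bounded
martingale.
Letting $N\to\infty$ proves parts 1 and 2.
For large $t$ we have $\Delta_t\le1/2$, so $w\ge w_t/2$ on the segment from
$\theta_t$ to $\theta_{t+1}$.
Taylor's formula gives part 3.
\end{proof}

\begin{lemma}\label{lem:lyap}
Let $V\ge0$ be $\CC^2$ and satisfy \eqref{eq:H}, with $V(0)=0$ and
$V>0>\dot V$ away from the origin.
Then for every run, $V(\theta_t)$ has a finite limit almost surely.
If the run satisfies (S2) and is bounded almost surely, then $\theta_t\to0$
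almost surely.
\end{lemma}

\begin{proof}
Let $W:=\log(1+V)$, so that
$\nabla^2W\preceq Mw^{-2}I-\nabla W\,\nabla W^\top$.
Fix $\theta$ and a unit vector $v$, and put
$g(\tau):=\frac{d}{d\tau}W(\theta+\tau w(\theta)v)$.
Then $g'\le4M-g^2$ on $[0,1/2]$.
Let $Q:=\max\{4,\sqrt{8M}\}$.
If $g(0)<-Q$, then $g'\le-g^2/2$ throughout, and $g$ reaches $-\infty$ before
$\tau=1/2$, which is impossible.
Since $v$ is arbitrary, $|\nabla W|\le Q/w$.

By Lemma \ref{lem:basic}, for large $t$ we have
$W(\theta_{t+1})\le W(\theta_t)-\al_t|\dot W(\theta_t)|+\gamma_t$, where
$\sum_t\gamma_t$ converges.
Thus $W(\theta_t)+\sum_{j\ge t}\gamma_j$ is eventually nonincreasing and is
bounded below.
Hence $W(\theta_t)$ converges and $\sum_t\al_t|\dot W(\theta_t)|<\infty$.
Under (S2), $\dot W(\theta_t)\to0$ along a subsequence.
If $\{\theta_t\}$ is bounded, this subsequence tends to $0$.
Therefore $W(\theta_t)\to0$, and boundedness gives $\theta_t\to0$.
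\end{proof}

\begin{lemma}\label{lem:V1}
Under (F2) there is a $\CC^\infty$ function $V_1$, not necessarily radially
unbounded, such that $V_1(0)=0$, $V_1>0>\dot V_1$ away from the origin, and
$\nabla^2V_1\preceq w^{-2}I$.
\end{lemma}

\begin{proof}
Take $V_0$ from Theorem \ref{thm:Kurz}.
Its sublevel sets are compact.
So there is a smooth concave function $g$ with $g(0)=0$ and $g'>0$ such that
$g'(V_0)\,\|\nabla^2V_0\|\le w^{-2}$ everywhere.
Let $V_1:=g\circ V_0$.
\end{proof}

For $0<\delta\le1/4$, let $W^\delta$ denote the convolution of $W$ with a smooth
probability density supported in the ball of radius $\delta$.

\begin{lemma}\label{lem:moll}
If $W$ is $M$-admissible, then
\[
|W^\delta-W|\le M\delta,\qquad|\nabla W^\delta|\le2M/w,\qquad
\nabla^2W^\delta\preceq4Mw^{-2}I,\qquad\IP{\nabla W^\delta}{f}\le ML\delta .
\]
\end{lemma}

\begin{proof}
The first three bounds follow by averaging the inequalities in
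Definition \ref{def:adm}, since $w(\theta-z)\ge w(\theta)/2$ for $|z|\le\delta$.
The function $W$ is locally Lipschitz, and wherever it is differentiable we have
$|\nabla W|\le M$ and $\IP{\nabla W}{f}\le0$.
Hence, for almost every $z$ with $|z|\le\delta$,
\[
\IP{\nabla W(\theta-z)}{f(\theta)}
\le\IP{\nabla W(\theta-z)}{f(\theta)-f(\theta-z)}\le ML\delta .
\]
Averaging gives the last bound.
\end{proof}

The next lemma is the source of all our divergent runs.
It cancels a small bias by a rare large error, which with positive probability
never occurs.

\begin{lemma}\label{lem:debias}
Let $\sigma,C>0$.
Let $Y_t\in\R^d$ and $\al_t\in(0,1)$ be adapted to a filtration $\{\HH_t\}$, and
assume (S1).
Put
\[
\zeta_{t+1}:=Y_{t+1}-Y_t-\al_tf(Y_t),\qquad
m_t:=E(|\zeta_{t+1}|^2\mid\HH_t),\qquad b_t:=E(\zeta_{t+1}\mid\HH_t).
\]
Suppose that, almost surely, every $m_t$ is finite and for all large $t$
\begin{equation}\label{eq:good}
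|b_t|\le C\al_t^2\,w(Y_t),\qquad m_t\le\tfrac12\sigma^2\al_t^2\,w(Y_t)^2 .
\end{equation}
Then, on an extension of the probability space, there is a run from $Y_0$ with
step sizes $\al_t$ and noise level $\sigma$ such that
$P(\theta_t=Y_t\text{ for all }t\mid\HH_\infty)>0$ almost surely.
\end{lemma}

\begin{proof}
If \eqref{eq:good} holds at time $t$ and $2C^2\al_t^2/\sigma^2\le1/2$, put
$p_t:=2C^2\al_t^2/\sigma^2$.
Otherwise define $p_t$ by $1-p_t=\min\{1/2,\ \sigma^2\al_t^2/(2m_t+1)\}$.
In both cases $p_t\in(0,1)$ is $\HH_t$-measurable, and
\begin{equation}\label{eq:var}
(1-p_t)m_t+(1-p_t)^2|b_t|^2/p_t\le\sigma^2\al_t^2\,w(Y_t)^2 .
\end{equation}
(In the second case use $|b_t|^2\le m_t$ and $1-p_t\le p_t$.)

Adjoin independent uniform variables $Z_1,Z_2,\dots$ on $[0,1]$, independent of
$\HH_\infty$, and let $\F_t$ be generated by $\HH_t$ and $Z_1,\dots,Z_t$.
If $Z_{j+1}>p_j$ for all $j<t$, set
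\[
\al_t\xi_{t+1}:=
\begin{cases}
\zeta_{t+1},&Z_{t+1}>p_t,\\
-(1-p_t)b_t/p_t,&Z_{t+1}\le p_t .
\end{cases}
\]
On this event $\theta_t=Y_t$, by induction.
Off this event set $\xi_{t+1}:=0$.
Then (N1) holds, and (N2) follows from \eqref{eq:var}.
Given $\HH_\infty$, the probability that $Z_{t+1}>p_t$ for all $t$ is
$\prod_t(1-p_t)$.
This is positive because $\sum_tp_t<\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bdd}}\label{ssec:bdd}

\begin{proof}
Clearly (a) implies (b).
Assume (c), with function $W$, and let $\delta_t:=2^{-t-2}$.
Apply part 3 of Lemma \ref{lem:basic} to $W^{\delta_t}$ and use
Lemma \ref{lem:moll}.
For large $t$,
\[
W(\theta_{t+1})\le W(\theta_t)+(2+L)M\delta_t
+\al_t\IP{\nabla W^{\delta_t}(\theta_t)}{\xi_{t+1}}+8M\Delta_t^2 .
\]
Each of the last three terms forms a convergent series.
So $\sup_tW(\theta_t)<\infty$, which gives (a).

It remains to prove that (b) implies (c).
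Fix $\sigma$ and $\theta_0$ as in (b).

\medskip\noindent
\emph{Step 1: A gambling problem.}
Let $\epsilon_1,\epsilon_2,\dots$ be independent fair signs, and let $\G_n$ be
generated by the first $n$ of them.
A \emph{strategy} from $x$ starts at $X_0=x$.
At each $n\ge0$ it chooses a $\G_n$-measurable move $(h_n,v_n)$, with
$h_n\in[0,1]$ and $|v_n|\le w(X_n)$, and sets
\[
X_{n+1}:=s(h_n,\,X_n+\epsilon_{n+1}v_n).
\]
The cost of the move is $c_n:=|v_n|^2/w(X_n)^2$.
For $R>0$ define
\[
U_R(x):=\sup\Big\{P(|X_N|\ge R)-E\sum_{n<N}c_n\Big\},
\]
where the supremum is over all strategies from $x$ and all integers $N\ge0$.
Only finite binary trees are involved, so no question of measurability arises.
The free move $(0,0)$ can be used to give all branches the same length.

We have $0\le U_R\le1$, $U_R(x)=1$ for $|x|\ge R$, and $U_R$ is nonincreasing in
$R$.
Placing one move in front of nearly optimal strategies shows that $U_R$ is
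nonincreasing along the ODE, and that
\[
U_R(x+v)+U_R(x-v)-2U_R(x)\le2|v|^2/w(x)^2,\qquad|v|\le w(x).
\]
On the ball of radius $w(x)/2$ about $x$ we have $w\ge w(x)/2$.
Hence $y\mapsto U_R(y)-4|y-x|^2/w(x)^2$ is midpoint concave on this ball, with
values in $[-1,1]$.
It is therefore concave, and Lipschitz with constant $8/w(x)$ on the concentric
ball of radius $w(x)/4$.
It follows that $U_R$ is $10$-admissible for every $R$.
In particular the functions $U_R$ are equicontinuous, so they decrease to a
limit $U$ uniformly on compact sets as $R\to\infty$.

In Steps 2 and 3 we suppose that $U(x_0)>0$ for some $x_0$, and contradict (b).

\medskip\noindent
\emph{Step 2: A strategy that escapes at finite cost.}
We claim that for all $x$, all $j\ge1$ and all $\delta>0$, there are a strategy
from $x$ and an $N$ with
\begin{equation}\label{eq:dpp}
E\Big[U(X_N)\one_{\{|X_N|\ge j\}}-\sum_{n<N}c_n\Big]\ge U(x)-\delta .
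\end{equation}
If $|x|\ge j$, take $N=0$.
Otherwise choose $R\ge j$ such that $U_R\le U+\delta/2$ on the ball of radius
$e^L(2j+1)$ about the origin.
Take a strategy that attains $U_R(x)$ to within $\delta/2$, and freeze it at the
first $n$ with $|X_n|\ge j$.
At that time $X_n$ lies in the above ball.
So the conditional expected payoff of the discarded part is at most
$U_R(X_n)\le U(X_n)+\delta/2$.
On branches with no such $n$, the original strategy earns no reward.
Since $U_R(x)\ge U(x)$, this proves \eqref{eq:dpp}.

Now start at $x_0$ and play stages $j=1,2,\dots$.
Stage $j$ uses \eqref{eq:dpp} from the current point, with
$\delta=2^{-j-1}U(x_0)$, and \emph{succeeds} if it ends at norm at least $j$.
After a failure, play the move $(1,0)$ forever.
Iterating \eqref{eq:dpp} and using $U\le1$, we find
\[
P(\text{stages }1,\dots,j\text{ succeed})-E(\text{cost of these stages})
\ge U(x_0)/2 .
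\]
So all stages succeed with positive probability, in which case $\{X_n\}$ is
unbounded.
Also $E\sum_nc_n\le1$.

Next, $E(w(X_{n+1})^2\mid\G_n)\le e^{2Lh_n}(1+c_n)w(X_n)^2$.
Thus $w(X_n)^2\exp(-\sum_{j<n}(2Lh_j+c_j))$ is a nonnegative supermartingale,
and $\{X_n\}$ is almost surely bounded on the event $\sum_nh_n<\infty$.
Hence $\sum_nh_n=\infty$ almost surely, whether or not some stage fails.

Fix $K\ge\max\{4,4L\}$, to be chosen below in terms of $L$ and $\sigma$.
For some $n_0$ and some values of $\epsilon_1,\dots,\epsilon_{n_0}$, there is
positive conditional probability that $\{X_n\}$ is unbounded and
$\sum_{n\ge n_0}c_n\le K^{-3}$.
Restart the strategy from that position.
Switch permanently to the move $(1,0)$ if the next move would bring the cost
above $K^{-3}$.
The resulting strategy satisfies
\begin{equation}\label{eq:strat}
\sum_nc_n\le K^{-3},\qquad\sum_nh_n=\infty\ \text{ a.s.},\qquad
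P\Big(\sup_n|X_n|=\infty\Big)>0 .
\end{equation}

\medskip\noindent
\emph{Step 3: Turning the strategy into a run.}
Let $\tau_n:=\sum_{j<n}h_j$ and $N(u):=\min\{n:\tau_n\ge u\}$.
Put $X(0):=X_0$, and $X(u):=s(u-\tau_n,X_n+\epsilon_{n+1}v_n)$ for
$\tau_n<u\le\tau_{n+1}$.
Then
\begin{equation}\label{eq:Xint}
X(u)=X_0+\int_0^uf(X(u'))\,du'+\sum_{j<N(u)}\epsilon_{j+1}v_j .
\end{equation}
The same formula gives $X_n$ if $u$ and $N(u)$ are replaced by $\tau_n$ and $n$.

We choose the step sizes recursively.
Given $u_t$, let $N_t:=N(u_t)$, $\HH_t:=\G_{N_t}$ and $Y_t:=X(u_t)$.
Inductively, $N_t$ is an almost surely finite stopping time, and $u_t$ and $Y_t$
are $\HH_t$-measurable.
Up to null sets, $\HH_t$ is generated by countably many atoms.
On each atom,
\[
g_t(\al):=E\Big(\sum_{N_t\le n<N(u_t+\al)}c_n\ \Big|\ \HH_t\Big)
\]
is a nondecreasing function of $\al\in[0,1]$ with values in $[0,K^{-3}]$.
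Let $\al_t$ be a fixed point of the nondecreasing map
$\al\mapsto(K^{-2}(t+1)^{-2}+Kg_t(\al))^{1/2}$, and put $u_{t+1}:=u_t+\al_t$.
Then
\[
\frac1{K(t+1)}\le\al_t\le\frac2K,\qquad g_t(\al_t)\le\frac{\al_t^2}{K},\qquad
E\sum_t\al_t^2\le\frac2{K^2}+K\,E\sum_nc_n<\infty .
\]
So (S1) and (S2) hold.

We now verify \eqref{eq:good}.
Fix $t$, condition on an atom of $\HH_t$, and write $\bar w:=w(Y_t)$.
Let $S^{(l)}$ be the maximum of $|\sum_{N_t\le j<n}\epsilon_{j+1}v_j|$ over
$N_t\le n\le\min\{N_{t+1},N_t+l\}$.
This random variable is bounded.
Let $S:=\lim_lS^{(l)}$.
Since $|f(x)|\le L(\bar w+|x-Y_t|)$ and $L\al_t\le1/2$, formula \eqref{eq:Xint}
on $[u_t,\tau_n]$ gives
\[
|X_n-Y_t|\le2L\al_t\bar w+2S^{(l)},\qquad N_t\le n<\min\{N_{t+1},N_t+l\}.
\]
For these $n$ it follows that
$|v_n|^2=c_nw(X_n)^2\le8c_n(\bar w^2+(S^{(l)})^2)$.
Doob's inequality and \eqref{eq:strat} give
\[
E(S^{(l)})^2\le32\,\bar w^2\al_t^2/K+32K^{-3}E(S^{(l)})^2 .
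\]
As $32K^{-3}\le1/2$, we obtain $ES^2\le64\,\bar w^2\al_t^2/K$.

Let $D_t$ be the supremum of the distances from $Y_t$ to the points $X(u)$,
$u_t\le u\le u_{t+1}$, and $X_n$, $N_t\le n<N_{t+1}$.
As above, $D_t\le2L\al_t\bar w+2S$, so
\begin{equation}\label{eq:D}
(ED_t^2)^{1/2}\le(2L+8)\al_t\bar w .
\end{equation}
By \eqref{eq:Xint}, $\zeta_{t+1}$ is the sum of
$\sum_{N_t\le j<N_{t+1}}\epsilon_{j+1}v_j$, which has mean zero and norm at most
$S$, and a term of norm at most $L\al_tD_t$.
With $C:=L(2L+8)$ we get
\[
|b_t|\le C\al_t^2\bar w,\qquad
m_t^{1/2}\le\big(8K^{-1/2}+2CK^{-1}\big)\al_t\bar w .
\]
Thus \eqref{eq:good} holds if $K$ is large enough.

By \eqref{eq:D}, the series $\sum_tD_t^2/w(Y_t)^2$ has finite unconditional
mean.
Hence, almost surely, $\{X_n\}$ is bounded whenever $\{Y_t\}$ is.
So $\{Y_t\}$ is unbounded with positive probability.
Replace $Y_0$ by $\theta_0$, which affects only $\zeta_1$, and apply
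Lemma \ref{lem:debias}.
The resulting Robbins--Monro run contradicts (b).
Therefore $U\equiv0$.

\medskip\noindent
\emph{Step 4: The Lyapunov function.}
Since $U_R\to0$ uniformly on compact sets, we can choose $R_0=0$ and
$R_n>R_{n-1}+2$ such that $U_{R_n}(x)\le1/2$ for $|x|\le R_{n-1}+2$.
Fix a smooth nondecreasing $\psi:[0,1]\to[0,1]$ with $\psi=0$ on $[0,1/2]$ and
$\psi(1)=1$, and put $W_n:=\psi\circ U_{R_n}$.
Expand $\psi$ to second order about $U_{R_n}(x)$ and use $\psi'\ge0$.
This shows that $W_n$ is $M$-admissible with
$M=10\max\psi'+100\max|\psi''|$.
Moreover
\begin{equation}\label{eq:Wn}
W_n(x)=0\ \text{ for }|x|\le R_{n-1}+2,\qquad W_n(x)=1\ \text{ for }|x|\ge R_n .
\end{equation}
On any ball of radius $1/4$, at most one $W_n$ is nonconstant.
So the locally finite sum $W:=\sum_{n\ge1}W_n$ is $M$-admissible.
It is radially unbounded by \eqref{eq:Wn}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}

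\begin{proof}
Assume (c).
By Lemma \ref{lem:lyap} and radial unboundedness, every run is bounded almost
surely.
The same lemma then gives (a).
Clearly (a) implies (b).

Assume (b).
We first prove (F2).
Suppose that deterministic sequences $\al_t$ and $Y_t$ satisfy (S1), (S2) and
\begin{equation}\label{eq:pseudo}
|Y_{t+1}-s(\al_t,Y_t)|=O(\al_t^2).
\end{equation}
Replace $Y_0$ by $\theta_0$.
By \eqref{eq:euler} and Lemma \ref{lem:debias}, some run as in (b) coincides
with $\{Y_t\}$ with positive probability.
Hence $Y_t\to0$.
Taking $\al_t=1/(t+2)$ and $Y_t=s(u_t,\theta)$ shows that every solution of the
ODE tends to $0$.

Suppose that the origin is not stable.
Then there are $\eps>0$ and points $x_j$ with $|x_j|\le4^{-j}$ whose
trajectories exceed $\eps$ in norm.
For $j=1,2,\dots$, let $Y_t$ follow the trajectory of $x_j$ with steps
$\al_t=1/(t+2)$, until that trajectory has exceeded $\eps$ and afterwards
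$|Y_t|\le4^{-j}$.
At that $t$, take $\al_t=\max\{1/(t+2),2^{-j}\}$ and $Y_{t+1}=x_{j+1}$.
Then (S1), (S2) and \eqref{eq:pseudo} hold, but
$\limsup_t|Y_t|\ge e^{-L}\eps$.
This contradiction proves (F2).

Let $V_1$ be given by Lemma \ref{lem:V1}.
Condition (b) of Theorem \ref{thm:bdd} holds, so we also have the $M$-admissible
functions $W_n$ of \eqref{eq:Wn}.
For $\delta\le1/4$, the derivatives of $W_n^\delta$ vanish outside the annulus
\[
K_n:=\{x:R_{n-1}+7/4\le|x|\le R_n+1/4\}.
\]
These annuli are compact and disjoint, and none contains the origin.
Choose $\delta_n\in(0,1/4]$ with $ML\delta_n<\min_{K_n}|\dot V_1|$, and define
\[
V:=V_1+\sum_{n\ge1}W_n^{\delta_n}.
\]
This function is $\CC^\infty$, positive definite and radially unbounded.
By Lemma \ref{lem:moll}, $\dot V<0$ away from the origin and
$\nabla^2V\preceq(1+4M)w^{-2}I$.
Thus (c) holds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:test} and Corollary \ref{cor:loglog}}

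\begin{proof}[Proof of Theorem \ref{thm:test}]
Part 2 follows from part 1 by applying Lemma \ref{lem:lyap} to the function
$V_1$ of Lemma \ref{lem:V1}.
We prove part 1.

\medskip\noindent
\emph{Step 1: The iterates grow or decay at most exponentially.}
The function $\ell:=\log w$ satisfies $|\nabla\ell|\le1/w$,
$\|\nabla^2\ell\|\le w^{-2}$ and $|\dot\ell|\le L$.
Apply Lemma \ref{lem:basic} to $\pm\ell$.
Almost surely, for all large $t$ and $t'$,
\begin{equation}\label{eq:log}
|\log w_t-\log w_{t'}|\le L|u_t-u_{t'}|+1 .
\end{equation}
This proves boundedness on the event $\sum_t\al_t<\infty$.
From now on we consider its complement.
Let $x(u)$ be the piecewise linear path with $x(u_t)=\theta_t$.
Since $\Delta_t\to0$, \eqref{eq:log} gives, for all large $u$ and $u'$,
\begin{equation}\label{eq:log2}
|\ell(x(u))-\ell(x(u'))|\le L|u-u'|+L+3 .
\end{equation}

\medskip\noindent
\emph{Step 2: The relative errors are square summable.}
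Define
\[
Z(u):=x(u)-x(0)-\int_0^uf(x(u'))\,du' .
\]
For integers $i\ge0$ let $I_i:=\{t:i\le u_t<i+1\}$, $\nu_i:=\min I_i$, and
$J_i:=[u_{\nu_i},u_{\nu_{i+1}}]\subseteq[i,i+2]$.
Let $\eta_i$ be the diameter of $Z(J_i)$ divided by $w_{\nu_i}$.
We claim that
\begin{equation}\label{eq:eta}
\sum_i(1+i)^q\eta_i^2<\infty\quad\text{almost surely}.
\end{equation}
On $(u_t,u_{t+1})$ we have $Z'(u)=\xi_{t+1}+f(\theta_t)-f(x(u))$.
Therefore $\eta_i\le2S_i+2Q_i$, where
\[
S_i:=\max_{t\in I_i}\Big|\sum_{j=\nu_i}^t\frac{\al_j\xi_{j+1}}{w_{\nu_i}}\Big|,
\qquad Q_i:=L\sum_{j\in I_i}\al_j\Delta_j\frac{w_j}{w_{\nu_i}} .
\]
Put $\Lambda:=e^{L+1}$.
By \eqref{eq:log}, $w_j\le\Lambda w_{\nu_i}$ for all $j\in I_i$ once $i$ is
large.
For such $i$,
\[
Q_i^2\le L^2\Lambda^2\Big(\sum_{j\ge0}\Delta_j^2\Big)\sum_{j\in I_i}\al_j^2 ,
\]
so $\sum_i(1+i)^qQ_i^2<\infty$ by \eqref{eq:weight}.

Define $\tilde S_i$ on the whole probability space in the same way as $S_i$, but
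with the $j$-th term multiplied by the indicator of
\[
\Big\{j\in I_i,\quad w_j\le\Lambda w_{\nu_i},\quad
\sum_{l\le j}\al_l^2(1+u_l)^q\le N\Big\},
\]
and with $\tilde S_i=0$ if $I_i$ is empty.
The coefficient of $\xi_{j+1}$ is then $\F_j$-measurable.
Doob's inequality gives
$E\sum_i(1+i)^q\tilde S_i^2\le4\sigma^2\Lambda^2N$.
Where the sum in \eqref{eq:weight} is at most $N$, we have $\tilde S_i=S_i$ for
all large $i$.
Letting $N\to\infty$ proves \eqref{eq:eta}.

\medskip\noindent
\emph{Step 3: Each change of scale requires a large error.}
Fix a sample path that satisfies \eqref{eq:log2} and \eqref{eq:eta}, and suppose
that it is unbounded.
Below, $c$ and $C$ denote positive constants that do not depend on $k$.
Choose $\delta\in(0,1/2)$ with $\rho(1+\delta)+\delta<1$.
Let $\kappa:=2\mu+1$, and for large $k$ put $r:=\kappa^k$ and $T_k:=T(2r)$.
Let $B_k$ be the first time at which $|x|=\kappa r$, and let $A_k$ be the last
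earlier time at which $|x|=r$.
Then $A_k\to\infty$, and $r\le|x|\le\kappa r$ on $[A_k,B_k]$.

Let $B_k':=\min\{B_k,A_k+T_k\}$, and let $\bar u$ be the midpoint of
$[A_k,B_k']$.
Let $y(u):=s(u-\bar u,x(\bar u))$, which is defined for all real $u$.
We claim that
\begin{equation}\label{eq:gap}
\max_{A_k\le u\le B_k'}|x(u)-y(u)|>\delta r .
\end{equation}
If not, then $r_0\le r/2\le|y(A_k)|\le(1+\delta)r$, so (F3) applies to $y(A_k)$.
If $B_k'=B_k$, we get
$\kappa r=|x(B_k)|\le(\mu(1+\delta)+\delta)r<\kappa r$.
If $B_k'=A_k+T_k$, some $u\in[A_k,B_k']$ has
$|x(u)|\le(\rho(1+\delta)+\delta)r<r$.
Both are impossible, and \eqref{eq:gap} follows.

Among the indices $i$ for which $J_i$ meets $[A_k,B_k]$, let $i_k$ maximize
$\eta_i$.
By \eqref{eq:log2}, all these indices satisfy
\begin{equation}\label{eq:scale}
|\log w_{\nu_i}-k\log\kappa|\le C .
\end{equation}
An interval of length $h$ meets at most $h+3$ of the $J_i$.
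Hence, for $u\in[A_k,B_k']$,
\[
|x(u)-y(u)|\le Cr\eta_{i_k}\,(|u-\bar u|+3)
+L\Big|\int_{\bar u}^u|x(u')-y(u')|\,du'\Big| .
\]
Gronwall's inequality, applied on each side of $\bar u$, bounds the left side by
$Cr\eta_{i_k}(3+1/L)e^{L|u-\bar u|}$.
Since $|u-\bar u|\le T_k/2$, \eqref{eq:gap} yields
\[
\eta_{i_k}^2\ge c\,e^{-LT_k}.
\]

By \eqref{eq:scale}, each integer equals $i_k$ for a bounded number of values of
$k$.
By \eqref{eq:log2}, $\log w_{\nu_i}\le Li+C$, so \eqref{eq:scale} also gives
$i_k\ge ck$ for large $k$.
Thus \eqref{eq:eta} implies $\sum_kk^qe^{-LT(2\kappa^k)}<\infty$.
As $T$ is nondecreasing, the part of the integral in \eqref{eq:test} over
$[2\kappa^k,2\kappa^{k+1}]$ is at most $Ck^qe^{-LT(2\kappa^k)}$.
So the integral is finite, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:loglog}]
Condition \eqref{eq:test} holds with $q=\max\{\lambda-1,0\}$.
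For $\lambda\le1$, apply Theorem \ref{thm:test} and then
Theorem \ref{thm:conv}.
For part 2 with $a<1$, we have $u_t=O(t^{1-a})$.
So \eqref{eq:weight} holds when $q(1-a)<2a-1$, that is, when $q+1<a/(1-a)$.
For $a=1$ we have $u_t=O(\log t)$, and \eqref{eq:weight} holds for every $q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{ssec:sharp}

Two coordinates of the system rotate slowly and act as a clock.
In each revolution, every other coordinate is first contracted and then
expanded.
The radius keeps growing only if these coordinates are large at a prescribed
phase.
Along solutions of the ODE they fall short, but a very small kick at the start
of the expansion makes up the deficit.

\begin{proof}
Let $m:=d-2$ and $\beta:=a/(1-a)$, so that $\lambda>(1+1/m)\beta$.
Choose $\delta\in(0,1/20)$ and $c>0$ with
\begin{equation}\label{eq:c}
b:=c(1-12\delta)>\beta,\qquad(1+\delta)(1+1/m)\,c<\lambda .
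\end{equation}
Let $A$ be the continuous $1$-periodic function that equals $-1$ on
$[\delta,\frac12-\delta]$, equals $1$ on $[\frac12+\delta,1-\delta]$, and is
affine on $[-\delta,\delta]$ and on $[\frac12-\delta,\frac12+\delta]$.
Let $\chi\ge0$ be a Lipschitz $1$-periodic function with $\int_0^1\chi=10$ that
vanishes on $[0,1]\setminus[1-3\delta,1-2\delta]$.
Since $\int_0^1A=0$,
\begin{equation}\label{eq:A}
\int_0^\varphi A\le-\delta\qquad\text{for }\varphi\in[1-3\delta,1-2\delta].
\end{equation}
Put $\Gamma:=m\max\chi\ge10$ and $\Pi(r):=c\log\log(R+r)$.
We shall first choose a small $\eps\le1/(10\sqrt m)$ and then a large $R$.
In particular we require
\begin{equation}\label{eq:Pi}
\Pi(0)\ge2\Gamma,\qquad r\,\Pi'(r)\le c/\log R\le1/(3\Gamma).
\end{equation}

Write $\theta=(z,y)\in\R^2\times\R^m$ and
$z=r(\cos2\pi\varphi,\sin2\pi\varphi)$.
For $r>0$ and $1\le j\le m$ put
\[
\varphi_j:=\varphi-\frac jm,\qquad p_j:=\frac{y_j}{\eps r},\qquad
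G:=1-\sum_{j=1}^m\chi(\varphi_j)\max\{1-|p_j|,0\}.
\]
Then $-\Gamma\le G\le1$.
Let $\operatorname{sat}$ denote projection onto $[-1,1]$, and define $f$ by
\begin{equation}\label{eq:f}
\dot r=\frac{rG}{\Pi(r)},\qquad\dot\varphi=\frac1{\Pi(r)},\qquad
\dot y_j=-y_j+(1+A(\varphi_j))\,\eps r\operatorname{sat}(p_j).
\end{equation}
It extends continuously to $z=0$ by $f(0,y)=(0,-y)$.

\medskip\noindent
\emph{Step 1: Verification of (F1).}
On $\{z\ne0\}$ the map $f$ is locally Lipschitz, and
$\dot z=(Gz+2\pi Jz)/\Pi(r)$, where $J$ is rotation by $\pi/2$.
Let $C$ denote constants that do not depend on $\eps$ or $R$.
Almost everywhere we have $|\nabla_zG|\le C/r$ and $|\nabla_yG|\le C/(\eps r)$,
because only terms with $|p_j|<1$ contribute.
By \eqref{eq:Pi}, the Jacobian of $\dot z$ has norm at most $C/(\eps\Pi(0))$.
The matrix $\partial\dot y/\partial y$ is diagonal with entries $A(\varphi_j)$
or $-1$, and $\|\partial\dot y/\partial z\|\le C\eps$.
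So the Jacobian of $f$ has norm at most $1+C\eps+C/(\eps\Pi(0))$.
We choose $\eps$, and then $R$, so that this is at most $L:=1+\delta$.
The set $\{z=0\}$ has codimension two and $f$ is continuous, so (F1) holds.

\medskip\noindent
\emph{Step 2: Verification of (F2) and (F3).}
Consider a solution with initial norm $\varrho>0$.
We show that its norm is at most $\varrho/2$ at some time in
\begin{equation}\label{eq:half}
[\,2,\ (1+1/m)(\Pi(\varrho)+1)\,],
\end{equation}
and is at most $10\varrho$ until then.
From \eqref{eq:f} and $2\eps\sqrt m\le1/5$,
\begin{equation}\label{eq:y}
|y(u)|\le e^{-u}\varrho+\tfrac15\max_{[0,u]}r .
\end{equation}
If $r(0)\le\varrho/8$, then $r\le\varrho/4$ on $[0,2]$.
The norm is then at most $2\varrho$ on $[0,2]$, and at time $2$ it is at most
$(\frac14+e^{-2}+\frac1{20})\varrho<\varrho/2$.

Now suppose $r(0)>\varrho/8$, so that $|p_j(0)|\le B:=8/\eps$ for all $j$.
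Using $\varphi$ as the independent variable, we have $d\log r/d\varphi=G$ and
\begin{equation}\label{eq:p}
\frac{d|p_j|}{d\varphi}
=\Pi(r)\big[-|p_j|+(1+A(\varphi_j))\min\{|p_j|,1\}\big]-G|p_j| .
\end{equation}
By \eqref{eq:Pi}, the right side is at most $\Pi(r)(2-|p_j|/2)$.
Hence $|p_j(u)|\le\min\{B,\,4+Be^{-u/2}\}$ for all $u\ge0$.

After $\varphi$ has advanced by at most $1/m$, some $\varphi_j$ is an integer.
Fix this $j$, follow the solution for one more revolution, and call the final
time $u^*$.
The total advance of $\varphi$ lies between $1$ and $1+1/m\le2$.
So on $[0,u^*]$ we have $r\le e^2\varrho$, and by \eqref{eq:Pi} the value of
$\Pi(r)$ stays within $1$ of $\Pi(r(0))$.
It follows that $u^*\ge\Pi(0)$ and that $u^*$ lies in \eqref{eq:half}.
By \eqref{eq:y}, the norm is at most $(e^2+1+e^2/5)\varrho<10\varrho$ on
$[0,u^*]$.

The right side of \eqref{eq:p} is also at most
$(\Pi(r)A(\varphi_j)+\Gamma)|p_j|$.
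By \eqref{eq:A}, whenever $\chi(\varphi_j)>0$ during the last revolution,
\[
|p_j|\le B\exp(-\delta\,\Pi(0)+1+\Gamma)\le1/2,
\]
provided $R$ is large.
Therefore $\log(r(u^*)/r(0))\le2-\frac12\int_0^1\chi=-3$.
For large $R$ we also have $|p_i(u^*)|\le5$ for every $i$, so that
$|y(u^*)|\le r(u^*)/2$.
The norm at time $u^*$ is thus at most $\frac32e^{-3}\varrho<\varrho/2$.

Repeating the halving shows that every solution stays below $10\varrho$ in norm
and tends to $0$.
This gives (F2).
By \eqref{eq:c} and \eqref{eq:half}, (F3) holds with $\mu=10$, $\rho=1/2$,
$T(r)=(\lambda/L)\log\log r$, and $r_0$ large.

\medskip\noindent
\emph{Step 3: A divergent process.}
Let $z(u)$ be the outward spiral given by $r=e^\varphi$,
$\dot\varphi=1/\Pi(r)$, $\varphi(0)=0$.
It solves the first two equations of \eqref{eq:f} with $G$ replaced by $1$.
While $\varphi\in[k,k+2]$ we have $\Pi(r)=c\log k+o(1)$ and $u=k^{1+o(1)}$ as
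$k\to\infty$.
Since $\al_t$ is comparable to $u_t^{-\beta}$, the steps that end during this
period have $\al_t=k^{-\beta+o(1)}$.
Define the windows
\[
I_{jk}:=\{t:\ \varphi_j(u_{t+1})-k\in[\tfrac12+\delta,\tfrac12+2\delta]\}.
\]
We have $\sum_{t\in I_{jk}}\al_t\to\infty$ as $k\to\infty$.
Consequently
\begin{equation}\label{eq:window}
\sum_{t\in I_{jk},\ t<\max I_{jk}}\al_t^2\ge k^{-\beta+o(1)} .
\end{equation}

Fix $b'\in(\beta,b)$ and a large $t_0$.
Start $y$ at time $u_{t_0}$ with every $p_j=1$.
Let it obey the last equation of \eqref{eq:f}, driven by the spiral, apart from
the following kicks.
Suppose that $t\ge t_0$, $t\in I_{jk}$, and $|p_j|<k^{-b/2}$ just before time
$u_{t+1}$.
Then, with probability $\min\{1,\al_t^2k^{b'}\}$, add $\pm2k^{-b/2}$ to $p_j$ at
time $u_{t+1}$, with a fair sign.
If $t=\max I_{jk}$, use probability $1$ instead, and call the kick
\emph{forced}.
All these choices use fresh independent randomness.
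Put $Y_t:=\theta_0$ for $t<t_0$.
For $t\ge t_0$ put $Y_t:=(z(u_t),y(u_t))$, including any kick at time $u_t$.
Let $\HH_t$ be generated by the choices made up to time $u_t$.
Clearly $|Y_t|\to\infty$.

Between kicks, \eqref{eq:p} holds with $G$ replaced by $1$.
While $\varphi_j-k\in[\frac12+\delta,1-\delta]$ and $|p_j|\le1$, it reads
$d|p_j|/d\varphi=(\Pi(r)-1)|p_j|$.
So $\min\{|p_j|,1\}$ is nondecreasing over this range of phases, and each window
contains at most one kick of $p_j$.
By construction, $|p_j|\ge k^{-b/2}$ when $\varphi_j=k+\frac12+2\delta$.
The growth factor available before $\varphi_j=k+1-3\delta$ is
$k^{c(1/2-5\delta)+o(1)}$, whereas $b/2=c(\frac12-6\delta)$.
Hence, if $t_0$ is large, $|p_j|\ge1$ whenever $\chi(\varphi_j)>0$.
(For an expansion phase already under way at time $u_{t_0}$, this follows from
the initial value $p_j=1$.)
Thus $G\equiv1$ along $(z,y)$, and so $(z,y)$ solves \eqref{eq:f} between kicks.

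It follows that for $t\ge t_0$,
\[
Y_{t+1}=s(\al_t,Y_t)+\kappa_{t+1},\qquad E(\kappa_{t+1}\mid\HH_t)=0,
\]
where $\kappa_{t+1}$ is the displacement caused by the kicks at time $u_{t+1}$.
By \eqref{eq:window}, the probability of a forced kick in $I_{jk}$ is at most
$\exp(-k^{b'-\beta+o(1)})$.
This is summable, so almost surely only finitely many kicks are forced.
At any other step $t\in I_{jk}$, the coordinate $y_j$ contributes at most
\[
4\eps^2\,r(u_{t+1})^2\,k^{b'-b}\,\al_t^2
\]
to $E(|\kappa_{t+1}|^2\mid\HH_t)$.
Since $r(u_{t+1})\le2w(Y_t)$ and $b'<b$, this is $o(\al_t^2w(Y_t)^2)$.
Together with \eqref{eq:euler}, this shows that \eqref{eq:good} holds for all
large $t$, almost surely, whatever the value of $\sigma>0$.
Lemma \ref{lem:debias} now provides the required run.
\end{proof}

\section{Examples}\label{sec:Exam}

\begin{example}\label{ex:over}
This system is covered by Theorem \ref{thm:conv}, but not by
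Theorem \ref{thm:MV} or Theorem \ref{thm:BM}.
In the plane, with $\theta=r(\cos\varphi,\sin\varphi)$, let
\[
V:=\Big(2+\frac{r\cos\varphi}{w}\Big)\log(1+r^2),\qquad W:=\log(1+V),\qquad
f:=w^2J\nabla W-w\nabla W ,
\]
where $J$ is rotation by $\pi/2$.
For $k=1,2$, the derivatives of $V$ of order $k$ are $O((1+V)w^{-k})$.
So \eqref{eq:H} and (F1) hold.
Using $\log(1+r^2)\le r$ one finds $\partial V/\partial r\ge r/w^2$.
Hence $\dot W=-w|\nabla W|^2<0$ away from the origin, and every Robbins--Monro
run converges to $0$ almost surely.

For large $r$ we have $\dot\varphi\ge1/(1+V)-O(1/r)$ and $|\dot W|=O(1/r)$.
Start the ODE at $\varphi=0$ with a large radius $r_1$, where
$V\sim6\log r_1$.
As long as $W$ has dropped by at most $\log2$, we have $r\ge r_1^{1/2+o(1)}$ and
$\dot\varphi\ge1/(7\log r_1)$.
So $\varphi$ reaches $\pi$ within time $7\pi\log r_1$, during which $W$ drops by
$o(1)$.
At that moment $V\sim2\log r$, and therefore $r=r_1^{3+o(1)}$.
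Consequently no function comparable to a positive power of $|\theta|$ is
nonincreasing along solutions.
Assumption (F3) fails as well, and with it the hypothesis of
Theorem \ref{thm:BM}.
\end{example}

\begin{example}
Steps 1 and 2 of Section \ref{ssec:sharp} do not use the first inequality in
\eqref{eq:c}.
Take the field \eqref{eq:f} with $c$ so small that $(1+\delta)(1+1/m)c<1$.
By Corollary \ref{cor:loglog}, every Robbins--Monro run converges.
On the other hand, $|\dot r|/r\le\Gamma/\Pi(r)\to0$ as $r\to\infty$, so (F3)
cannot hold with constant $T$.
The system is therefore not globally exponentially stable, and
Theorem \ref{thm:BM} does not apply to it.
\end{example}

\begin{example}
For a fixed $f$, convergence can depend on the choice of exponent within the
Robbins--Monro range.
Apply Theorem \ref{thm:sharp} with $d=3$, $a=2/3$ and $\lambda=5$.
For the resulting map, SA with steps $(t+2)^{-2/3}$ can diverge from any initial
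point, at any positive noise level.
By Corollary \ref{cor:loglog}, SA with steps $(t+2)^{-a}$, $5/6<a\le1$,
converges almost surely for all noise satisfying (N1) and (N2).
\end{example}

\section{Conclusions and Future Work}\label{sec:Conc}

For globally Lipschitz mean fields and the noise model (N1)--(N2), convergence
of SA for all adapted Robbins--Monro step sizes can always be certified by a
smooth Lyapunov function satisfying \eqref{eq:H}.
When the hypotheses are placed on the solutions of the ODE instead, exponential
stability can be weakened to a halving time of order $\log\log|\theta|$, and we
have found the best dimension-free constants.

Several questions remain open.
We do not know whether condition (c) of Theorem \ref{thm:conv} is still
necessary when only deterministic step sizes are allowed.
For polynomial step sizes, our results do not decide the borderline case
$\lambda=a/(1-a)$.
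In a fixed dimension $d\ge3$ they leave a gap of a factor $(d-1)/(d-2)$ in the
critical constant, and they give no counterexample in the plane.
It would also be useful to find the counterparts of \eqref{eq:H} and
\eqref{eq:test} for the heavy-tailed noise of \cite{KRV,NNNM} and the Markovian
noise of \cite{BCDKM,LCZ}.

\end{document}
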